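# A THRESHOLD FOR TIGHTENING SET MEMBERSHIP BOUNDS WITH NOISY REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Milanese and Novara (2002) gave explicit bounds on a regression function whose gradient has norm at most $\gamma$, using data with bounded errors in outputs and regressors. We study how far these bounds can be tightened when the regressor errors lie in a common box. The answer changes abruptly with $\gamma$. Suppose that the box is small, and consider a point where the true gradient $a$ has nonzero components along the noisy regressors. Below a threshold, sufficiently rich data make the optimal bounds converge to the true value, while the explicit bounds keep a positive width. Above it, no data can reduce the uncertainty below a fixed multiple of the noise level. If only the first regressor is noisy, the threshold is exactly $\sqrt{\|a\|^2+8a_1^2}$. For any number of noisy regressors it is located within 6.1%. For functions of one variable, at any noise level, the explicit bounds are optimal for every data set if $\gamma$ exceeds three times the true Lipschitz constant, and the factor three cannot be lowered.

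**Keywords:** Nonlinear Identification, Set Membership Identification, Errors in Variables, Radius of Information.

## 1. INTRODUCTION

Consider a nonlinear regression observed through the relations:
$$z_k=f^o(\widehat w_k)+e_k,\qquad \widehat w_k=w_k+e_k^w,\qquad k=1,\dots,N$$
where only $w_k$ and $z_k$ are measured. The error $e_k^w$ is unavoidable when the regressor contains past outputs of a dynamical system.

Suppose that $\|\nabla f^o\|\le\gamma$, that $|e_k|\le\varepsilon$, and that $e_k^w$ lies in a centered box with half diagonal $\delta$. Milanese and Novara (2002) derived the bounds $f_L\le f^o\le f_U$, where:
$$\begin{aligned}
f_U(w)&\doteq\min_k\,(z_k+\varepsilon+\gamma\delta+\gamma\|w-w_k\|)\\
f_L(w)&\doteq\max_k\,(z_k-\varepsilon-\gamma\delta-\gamma\|w-w_k\|)
\end{aligned}\tag{1}$$
Their Theorem 3 states that these are the tightest bounds compatible with the data and the assumptions. This is true if the regressor error is replaced by an arbitrary equation error of size $\gamma\delta$, which is the type of formulation adopted in (Milanese and Novara 2004). For the original problem we show that it can fail, by an amount which depends on how cautiously $\gamma$ is chosen.

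For instance, take $f^o(x)=x$. For $\gamma>3$, the bounds (1) are optimal for every data set. For $1<\gamma<3$, their width is never less than $2(\gamma-1)\delta$, whereas the optimal width tends to zero on dense data with tight noise bounds.

Convergence of membership sets under tight noise bounds is known for linearly parametrized models, see e.g. (Bai *et al.* 1998, Musavi *et al.* 2026). The closest nonparametric result is in (Huang *et al.* 2023): with exact regressors, the bounds converge for every valid $\gamma$, so that no threshold appears. The effect of a loose $\gamma$ on the central estimate is studied in (Maddalena and Jones 2020). Feasible sets for noisy regressors have been investigated mainly for parametric models, see e.g. (Casini *et al.* 2014). Statistical methods such as deconvolution (Fan and Truong 1993) use the distribution of the errors, which is not available here. To our knowledge, the threshold derived below has not been described before.

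In this paper we prove a finite sample error bound below the threshold, and we construct functions that no experiment can falsify above it. The multivariable threshold results concern small regressor noise, and points where the partial derivatives along the noisy regressors do not vanish. An example shows the consequences for the validation of prior assumptions and for the choice of regressor weights.

## 2. PROBLEM FORMULATION

The norm is Euclidean, any weights having been absorbed in the coordinates. Let:
$$K_2\doteq\{f\in C^1(\mathbb R^n):\|\nabla f(x)\|\le\gamma,\ \forall x\}$$
The following assumptions hold throughout.

**Assumptions on $f^o$:** $f^o\in C^1(\mathbb R^n)$ and $L\doteq\sup\|\nabla f^o\|<\gamma$.

**Assumptions on noises:** $|e_k|\le\varepsilon$ and $e_k^w\in E\doteq\prod_{i=1}^n[-d_i,d_i]$, where $d_i>0$ for $i\le p$, $d_i=0$ for $i>p$, and $p\ge1$. We set $\delta\doteq\|d\|$. ■

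A *data set* is a finite nonempty family $(w_k,z_k)$ generated by $f^o$ under these assumptions. The feasible set is that of (Milanese and Novara 2002).

**Definition 1.** *Feasible Systems Set and optimal bounds*
$$FSS\doteq\{f\in K_2:\ \forall k\ \exists\, y_k\in w_k+E,\ |z_k-f(y_k)|\le\varepsilon\}$$
$$\overline f^*(w)\doteq\sup_{f\in FSS}f(w),\qquad \underline f^*(w)\doteq\inf_{f\in FSS}f(w)$$
■

By the triangle inequality, $f_L\le\underline f^*\le f^o\le\overline f^*\le f_U$.

**Definition 2.** *Limit radii*
$$r^*(w)\doteq\inf\tfrac12\big[\overline f^*(w)-\underline f^*(w)\big],\qquad r^{ex}(w)\doteq\inf\tfrac12\big[f_U(w)-f_L(w)\big]$$
where the infima are taken over all data sets. ■

Thus $r^*$ is the uncertainty which no experiment and no algorithm can remove on the basis of the constraints defining $FSS$.

**Problem:** Find when $r^*(w)=0$, and when $r^*(w)$ is close to $r^{ex}(w)$. ■

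We say that $g$ *covers* $f^o$ if $g(B)\supseteq f^o(B)$ for every translate $B$ of $E$.

**Lemma 1.**

i) For every data set:
$$f_U(w)\ge\min_{w+E}f^o+\gamma\delta,\qquad f_L(w)\le\max_{w+E}f^o-\gamma\delta\tag{2}$$
Moreover:
$$r^{ex}(w)=\gamma\delta-\tfrac12\Big(\max_{w+E}f^o-\min_{w+E}f^o\Big)\ge(\gamma-L)\delta$$

ii) Let $g$ have Lipschitz constant less than $\gamma$. If for each $k$ some $y_k\in w_k+E$ satisfies $|z_k-g(y_k)|\le\varepsilon$, then $\underline f^*\le g\le\overline f^*$. In particular, this holds for every data set if $g$ covers $f^o$.

**Proof.**

i) We have $z_k+\varepsilon\ge f^o(\widehat w_k)\ge f^o(w+e_k^w)-\gamma\|w-w_k\|$. This gives the first inequality in (2), and the second is symmetric. Both become equalities for two data with $w_k=w$, taken at a minimizer of $f^o$ on $w+E$ with $e_k=-\varepsilon$ and at a maximizer with $e_k=\varepsilon$.

ii) Fix $w$. Mollification approximates $g$ uniformly and does not increase its Lipschitz constant. The values of $g$ on the finite set $\{w,y_1,\dots,y_N\}$ can be restored by adding multiples of fixed smooth bumps with disjoint supports. For a sufficiently fine mollification these multiples are small, and we obtain $f\in FSS$ with $f(w)=g(w)$. ■

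Let $a\in\mathbb R^n$ have $a_i\neq0$ for $i\le p$, and number the noisy regressors so that $|a_1|\le\dots\le|a_p|$. Define:
$$\Gamma^-(a)\doteq\sup\Big\{\frac{1+\sum_i|a_i|b_i}{\|b\|}:\ b\ge0,\ \ |a_i|b_i\ge\tfrac12\ \text{ for } i\le p\Big\}$$
$$\Gamma^+(a)\doteq\sqrt{\|a\|^2+\min\{8a_1^2,\ 3(a_1^2+a_2^2)\}}$$
where the second term in the minimum is omitted if $p=1$. The threshold will be shown to lie between these two numbers. The next lemma compares them.

**Lemma 2.**

i) $\|a\|+2a_1^2/\|a\|\le\Gamma^-(a)\le\Gamma^+(a)$.

ii) $\Gamma^-(a)=\Gamma^+(a)$ in each of the following cases:

- $p=1$;
- $p\ge2$ and $a_2^2\ge3a_1^2$;
- $p\ge2$, $a_2^2=a_1^2$, and $a_i^2\ge2a_1^2$ for $3\le i\le p$.

iii) In all cases, $\Gamma^+(a)\le\sqrt{9/8}\;\Gamma^-(a)<1.061\,\Gamma^-(a)$.

**Proof.**

By symmetry and homogeneity, assume $a\ge0$ and $a_1=1$.

i) The choice $b=a/2$ gives the first inequality. Let $a'=(3a_1,a_2,\dots,a_n)$ and, if $p\ge2$, let $a''=(2a_1,2a_2,a_3,\dots,a_n)$. An admissible $b$ satisfies $1\le2a_1b_1$, so that $1+a\cdot b\le a'\cdot b$. If $p\ge2$, it also satisfies $1\le a_1b_1+a_2b_2$, so that $1+a\cdot b\le a''\cdot b$. Since $\Gamma^+$ is the least of the norms of these vectors, the Cauchy–Schwarz inequality gives the claim.

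ii) Equality is attained by $b=a'/6$ in the first two cases, and by $b=a''/4$ in the third.

iii) We may assume $p\ge2$. Put $t=\min\{a_2^2,5/3\}$ and $Q=\|a\|^2-1$, so that $(\Gamma^+)^2=Q+4+3t$. The choice $b_1=1/2$, $b_i=a_i/(2t)$ for $i\ge2$ is admissible, and gives $(\Gamma^-)^2\ge(Q+3t)^2/(Q+t^2)$. Now:
$$9(Q+3t)^2-8(Q+t^2)(Q+4+3t)=Q^2-(8t^2-30t+32)Q+t^2(49-24t)$$
On $[1,5/3]$ we have $8t^2-30t+32\le10$. The function $t^2(49-24t)$ is concave on this interval and equals $25$ at both ends. Hence the right-hand side is at least $(Q-5)^2\ge0$. ■

## 3. CONVERGENCE OF THE OPTIMAL BOUNDS AND LOWER BOUNDS ON THEIR WIDTH

We first treat small values of $\gamma$. The data are required to explore a region with errors close to their bounds.

**Definition 3.** *Dense data*

A data set is $\rho$-dense on $U$ if, for every $x\in U$, every vertex $v$ of $E$ and every $s\in\{-1,1\}$, some $k$ satisfies:
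$$\|\widehat w_k-x\|\le\rho,\qquad\|e_k^w-v\|\le\rho,\qquad|e_k-s\varepsilon|\le\gamma\rho$$
■

For compact $U$, such data sets exist for every $\rho>0$. They are also obtained, almost surely for large $N$, if the triples $(\widehat w_k,e_k^w,e_k)$ are i.i.d. with support containing $U\times E\times[-\varepsilon,\varepsilon]$.

**Theorem 3.**

Let $m,b\in\mathbb R^n$ be nonnegative vectors such that $m_ib_i\ge1/2$ for $i\le p$, $b_i=0$ whenever $m_i=0$, and:
$$\sigma\doteq1+m\cdot b-\gamma\|b\|>0$$
Let $U$ be the closed ball with center $w$ and radius $121\gamma\|b\|\delta/\sigma$. Suppose that $|\partial_if^o|\ge m_i$ on $U$ for all $i$, and that the data are $\rho$-dense on $U$ with $\rho\le\delta$. Then:
$$|f(w)-f^o(w)|\le16\gamma\rho/\sigma,\qquad\forall f\in FSS$$

No monotonicity is imposed on the members of $FSS$. The proof shows that a large error forces a still larger error of opposite sign nearby. It is localized by the standard device of a distance penalty, as in (Ekeland 1974).

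**Proof.**

After reflecting coordinates, we have $\partial_if^o\ge m_i$ on $U$ whenever $m_i>0$. Since $\|m\|<\gamma$, we have $\gamma\|b\|\ge m\cdot b\ge1/2$ and $\sigma\le1$. Fix $f\in FSS$, and let $h=f-f^o$ and $D=\prod_i[0,2d_i]$.

We claim that for each $x\in U$ there are $c,c'\in D$ such that:
$$f(x+c)\le f^o(x)+4\gamma\rho,\qquad f(x-c')\ge f^o(x)-4\gamma\rho\tag{3}$$
Apply Definition 3 with $v=-d$ and $s=-1$, and write the point $y_k$ of Definition 1 as $w_k-d+c$ with $c\in D$. Since $\|w_k-d-x\|\le2\rho$:
$$f(x+c)\le z_k+\varepsilon+2\gamma\rho\le f^o(\widehat w_k)+3\gamma\rho\le f^o(x)+4\gamma\rho$$
The choice $v=d$, $s=1$ gives $c'$. From (3), $|h|\le2\gamma\delta+4\gamma\rho\le6\gamma\delta$ on $U$.

Let $\lambda=1+\sigma/2$ and $\kappa=\sigma/(18\|b\|)$. Let $\bar x$ maximize $|h(x)|-\kappa\|x-w\|$ on $U$, and put $H=|h(\bar x)|$. Then:
$$|h(w)|\le H,\qquad\|\bar x-w\|\le H/\kappa\le108\gamma\|b\|\delta/\sigma$$
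Suppose that $h(\bar x)=H$. The other case is obtained by reversing all signs and directions and using $c'$. Set $x=\bar x-\lambda Hb$ and take $c$ from (3). Both $x$ and $x+c$ belong to $U$, because $\lambda H\|b\|\le9\gamma\|b\|\delta$ and $\|c\|\le2\delta\le4\gamma\|b\|\delta$.

*Case 1: $c_i\le2\lambda Hb_i$ for all $i$.* Then $\|x+c-\bar x\|=\|c-\lambda Hb\|\le\lambda H\|b\|$. Since $f^o(\bar x)-f^o(x)\ge\lambda H\,m\cdot b$, inequality (3) gives:
$$H+\lambda H\,m\cdot b-4\gamma\rho\le f(\bar x)-f(x+c)\le\gamma\lambda H\|b\|$$
Therefore $4\gamma\rho\ge H[1-\lambda(1-\sigma)]\ge H\sigma/2$.

*Case 2: $c_i>2\lambda Hb_i$ for some $i$.* Then $i\le p$, so that $M\doteq m\cdot c\ge\lambda H$. Also:
$$\|c\|\le\sum_{j\le p}2b_jm_jc_j\le2\|b\|M$$
and hence $\|x+c-\bar x\|\le3\|b\|M$. By (3), $h(x+c)\le-M+4\gamma\rho$. The maximality of $\bar x$ now yields:
$$M-4\gamma\rho\le H+3\kappa\|b\|M=H+\sigma M/6$$
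Therefore $4\gamma\rho\ge H[\lambda(1-\sigma/6)-1]\ge H\sigma/4$.

In both cases, $H\le16\gamma\rho/\sigma$. ■

In the next two theorems, $f^o$, $\gamma$, $\varepsilon$, $w$ and the shape $d/\delta$ of the box are fixed, and limits refer to $\delta\to0$. We write $a=\nabla f^o(w)$ and assume $0<|a_1|\le\dots\le|a_p|$.

The lower bounds come from two kinds of functions covering $f^o$. The first folds the regressor space. The second adds a row of alternating peaks and pits along a level line.

**Theorem 4.**

i) Let $v$ be either $(d_1,0,\dots,0)$ or the vertex of $E$ with components $d_i\operatorname{sign}a_i$. Put:
$$a_v\doteq|a\cdot v|/\|v\|,\qquad\gamma_v\doteq\sqrt{\gamma^2-\|a\|^2+a_v^2}$$
If $\gamma_v>3a_v$, then $\liminf r^*(w)/\|v\|\ge\gamma_v-a_v$.

ii) If $p\ge2$ and $\gamma^2>\|a\|^2+3(a_1^2+a_2^2)$, then for all sufficiently small $\delta$:
$$r^*(w)\ge\min\{|a_1|d_1,\ |a_2|d_2\}$$

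**Proof.**

We may assume $w=0$ and $a\ge0$. Within distance $O(\delta)$ of the origin we have $\nabla f^o=a+o(1)$, so that $f^o$ is increasing there in $x_1,\dots,x_p$.

i) Fix $K$ with $3\le K<\gamma_v/a_v$, and let $q=2(K-1)/(K+1)\in[1,2)$. Let $\xi$ be the piecewise linear function with nodes:
$$(-1,0),\quad(0,K-1),\quad(q,1-K),\quad(q+1,0)$$
which vanishes outside $[-1,q+1]$. The function $\theta(s)=s+\xi(s)$ has successive slopes $1,K,-K,K,1$. We claim that:
$$\theta(I)\supseteq I\quad\text{for every closed interval } I \text{ of length at least }2\tag{4}$$
It suffices to treat $I=[s-2,s]$. We first show that $\max_I\theta\ge s$. This is clear if $\xi(s)\ge0$. Otherwise $0<s<q+1$. If $s\le2$, then $0\in I$ and $\theta(0)=K-1\ge s$. If $2<s<q+1$, then:
$$\theta(s-2)-s=(K+1)(q+1-s)>0$$
The symmetry $\theta(q-s)=q-\theta(s)$ gives $\min_I\theta\le s-2$, and (4) follows by continuity.

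Write $x=su+x'$, with $u=v/\|v\|$ and $x'\perp u$. For $\eta>0$, define:
$$A=\max\{0,\|v\|-\eta\|x'\|\},\qquad T(x)=x+A\,\xi(s/A)\,u,\qquad g=f^o\circ T$$
with $T(x)=x$ where $A=0$. The derivative of $A\xi(s/A)$ with respect to $A$ is at most $(K-1)+3(K+1)\le5K$ in modulus. Thus $T$ is Lipschitz. For fixed $\eta$, the points moved by $T$ and their images lie within $O(\delta)$ of the origin. At almost all such points:
$$\|\nabla g\|\le\sqrt{K^2a_v^2+\|a\|^2-a_v^2}+5K\eta\gamma+o(1)$$
Almost everywhere else, $\|\nabla g\|\le L$. Taking first $\eta$ and then $\delta$ small, the Lipschitz constant of $g$ is less than $\gamma$.

By (4), every segment $S$ parallel to $v$ and of length $2\|v\|$ satisfies $T(S)\supseteq S$, and hence $g(S)\supseteq f^o(S)$. Let $B$ be a translate of $E$ on which $T$ is not the identity. For the first choice of $v$, $B$ is a union of such segments. For the second, a diagonal $S$ of $B$ is such a segment, and $f^o(S)=f^o(B)$ by monotonicity. Thus $g$ covers $f^o$.

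By Lemma 1, every data set satisfies:
$$\overline f^*(0)\ge g(0)=f^o\big((K-1)v\big)$$
Replacing $v$ by $-v$ gives $\underline f^*(0)\le f^o(-(K-1)v)$. Hence $\liminf r^*(0)/\|v\|\ge(K-1)a_v$, and we let $K\to\gamma_v/a_v$.

ii) Let $\alpha=\sqrt{a_1^2+a_2^2}$, and introduce the orthonormal coordinates:
$$s=(a_2x_1-a_1x_2)/\alpha,\qquad t=(a_1x_1+a_2x_2)/\alpha,\qquad x'=(x_3,\dots,x_n)$$

*The planar pattern.* In the plane of the points $X=(s,t)$, let $P=2\mathbb Z\times\{0\}$ and $P'=P+(1,0)$. Define:
$$F(X)=\begin{cases}t,&|t|\ge1\\ \max\{2t-1,\ 1-2\operatorname{dist}(X,P)\},&0\le t\le1\\ \min\{2t+1,\ -1+2\operatorname{dist}(X,P')\},&-1\le t\le0\end{cases}$$
The formulas agree at $t=0$ and $t=\pm1$, so $F$ is 2-Lipschitz. The function $G=F-t$ is bounded, is 3-Lipschitz, and vanishes for $|t|\ge1$.

Let $D_0$ be the rectangle $0\le x_i\le\alpha/a_i$, $i=1,2$, and denote by $t(c)$ the $t$ coordinate of a vector $c$. We claim that, for each $X$ with $|t|<1$, there are $c,c'\in D_0$ such that:
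$$G(X+c)=-t(c),\qquad G(X-c')=t(c')\tag{5}$$
Put $r=(1-t)/2\in(0,1)$. The vectors $c\in D_0$ with $t(c)=r$ form a segment parallel to the $s$ axis, of length $r(a_1/a_2+a_2/a_1)\ge2r$. For one of them, the $s$ coordinate of $X+c$ is at distance at least $r$ from $2\mathbb Z$. The $t$ coordinate of $X+c$ is $(1+t)/2\in(0,1)$, and $1-2r=t$. Hence $F(X+c)=t$ and $G(X+c)=-r$. The symmetry $F(1-s,-t)=-F(s,t)$ gives $c'$.

*Localization.* Let $\ell=2\min\{a_1d_1,a_2d_2\}/\alpha$. For small $\kappa,\eta>0$, define:
$$A_0=\ell-\eta^2\|x'\|,\qquad A=A_0-\eta|s|,\qquad\Omega=\{x:|t|<A\}$$
Set $g=f^o$ outside $\Omega$, and on $\Omega$ set:
$$g=f^o+(1+\kappa)\,\alpha A\,G(\Phi),\qquad\Phi=\Big(\frac{\operatorname{sign}s}{\eta}\ln\frac{A_0}{A},\ \frac tA\Big)$$
Then $g$ is continuous and, for fixed $\eta$, the set $\Omega$ lies within $O(\delta)$ of the origin. In the remaining estimates, the implied constants depend only on $a$.

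On $\Omega$ we have $\|\nabla A\|=O(\eta)$, $A\nabla\Phi_1=\nabla s+O(\eta)$ and $A\nabla\Phi_2=\nabla t+O(\eta)$. Therefore, almost everywhere on $\Omega$:
$$\nabla g=\big(\alpha\nabla F(\Phi),a_3,\dots,a_n\big)+O(\kappa+\eta)+o(1)$$
The leading term has norm at most $\sqrt{\|a\|^2+3\alpha^2}<\gamma$. Thus $g$ has Lipschitz constant less than $\gamma$ if $\kappa$, $\eta$ and $\delta$ are chosen small, in this order.

*Covering.* Let $x\in\Omega$, take $c$ from (5) for $X=\Phi(x)$, and put $y=x+A(x)c$. We have $\|c\|=O(t(c))$ and $t(c)<1$. Along the segment from $x$ to $y$, $A=A(x)(1+O(\eta\|c\|))$. It follows that $\Phi(y)=X+c+O(\eta\|c\|)$. The formula for $g$ is valid wherever $A>0$, so (5) gives:
$$g(y)-f^o(x)\le\alpha A(x)\,t(c)\,\big[1+o(1)-(1+\kappa)(1-O(\eta))\big]\le0$$
uniformly in $x$, provided that $\eta$ is small relative to $\kappa$ and $\delta$ is small. In the same way, $g(x-A(x)c')\ge f^o(x)$. For $x\notin\Omega$, both inequalities hold with zero displacement.

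Since $A\le\ell$, the vectors $A(x)c$ and $A(x)c'$ belong to $[0,2d_1]\times[0,2d_2]$. Let $B$ be a translate of $E$ meeting $\Omega$. Applying the two inequalities to its lowest and highest vertices, we obtain $\min_Bg\le\min_Bf^o$ and $\max_Bg\ge\max_Bf^o$. Hence $g$ covers $f^o$.

Finally, $g(0)-f^o(0)=(1+\kappa)\alpha\ell$. Lemma 1 gives $r^*(0)\ge\alpha\ell/2$. ■

We can now state the main result. Recall that $r^{ex}(w)\ge(\gamma-L)\delta$ in all cases.

**Theorem 5.**

Let $a=\nabla f^o(w)$ satisfy $0<|a_1|\le\dots\le|a_p|$, and let $\delta\to0$ with $d/\delta$ fixed.

i) If $\gamma<\Gamma^-(a)$, then $r^*(w)=0$ for all sufficiently small $\delta$.

ii) If $\gamma>\Gamma^+(a)$, then $\liminf r^*(w)/\delta>0$.

iii) If $p=1$ and $\gamma>\sqrt{\|a\|^2+8a_1^2}$, then:
$$\lim\frac{r^*(w)}{\delta}=\sqrt{\gamma^2-\|a\|^2+a_1^2}-|a_1|>2|a_1|$$

iv) If $\gamma>3\|a\|$, then $\liminf r^*(w)/r^{ex}(w)\ge1-\|a\|^2/\gamma^2$.

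**Proof.**

Assume again $w=0$ and $a\ge0$.

i) Choose an admissible $b$ with $1+a\cdot b>\gamma\|b\|$. We may set $b_i=0$ where $a_i=0$. For small $\eta>0$, the vectors $(1-\eta)a$ and $b/(1-\eta)$ give $\sigma>0$ in Theorem 3. The ball $U$ has radius $O(\delta)$, so the required derivative bounds hold on it for small $\delta$. Letting $\rho\to0$ proves the claim.

ii) For $v=(d_1,0,\dots,0)$, the condition $\gamma_v>3a_v$ reads $\gamma^2>\|a\|^2+8a_1^2$. Thus one of the two parts of Theorem 4 applies.

iii) The lower bound is Theorem 4 i) with $v=d$. For the upper bound, let $a^\perp=(0,a_2,\dots,a_n)$, so that $\gamma_v^2=\gamma^2-\|a^\perp\|^2$. Consider the datum:
$$w_1=-\delta a^\perp/\gamma_v,\qquad e_1^w=-d,\qquad e_1=-\varepsilon$$
Every point of $w_1+E$ has norm at most $\delta\gamma/\gamma_v$. Hence:
$$\overline f^*(0)\le f^o(w_1-d)+\delta\gamma^2/\gamma_v=f^o(0)+(\gamma_v-a_1)\delta+o(\delta)$$
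A second datum with all signs reversed gives the matching bound on $\underline f^*(0)$.

iv) Take $v=d$. Then $\gamma_v^2>8\|a\|^2+a_v^2\ge9a_v^2$, so Theorem 4 i) applies. By Lemma 1, $r^{ex}(0)=(\gamma-a_v)\delta+o(\delta)$. Since $\gamma_v\ge\gamma/2$ and $\gamma-a_v\ge2\gamma/3$:
$$1-\frac{\gamma_v-a_v}{\gamma-a_v}=\frac{\|a\|^2-a_v^2}{(\gamma+\gamma_v)(\gamma-a_v)}\le\frac{\|a\|^2}{\gamma^2}$$
■

By Lemma 2, parts i) and ii) locate the threshold exactly in the three cases listed there, and within 6.1% otherwise. Part iii) shows that, with one noisy regressor, the uncertainty jumps at the threshold. Part iv) shows that little can be gained over (1) when $\gamma$ is large.

For affine $f^o$, the conclusions $r^*=0$ in i) and $r^*>0$ in ii) hold for every $\delta$. Indeed, the derivative bounds of Theorem 3 are then global, and covering functions can be rescaled together with $E$.

For one variable, part iv) has an exact counterpart which needs neither small noise nor many data.

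**Theorem 6.**

If $n=1$ and $\gamma>3L$, then $\overline f^*=f_U$ and $\underline f^*=f_L$ for every data set. The constant 3 cannot be replaced by a smaller one.

**Proof.**

Fix $w$ and $\gamma'\in(3L,\gamma)$. Let $g_U,g_L$ be the functions (1) with $\gamma'$ in place of $\gamma$. They are $\gamma'$-Lipschitz, and $g_U-g_L\ge2(\gamma'-L)\delta$ by (2).

Set $g(w)=g_U(w)$. Moving away from $w$ in each direction, let $g$ decrease at rate $\gamma'$ until it meets $g_L$, then increase at rate $\gamma'$ until it meets $g_U$, and so on. Each leg has length at least $(\gamma'-L)\delta/\gamma'$, and may be infinite. Thus $g$ is defined on $\mathbb R$ and satisfies $g_L\le g\le g_U$.

Fix $k$, and move uphill on $g$ from $w_k$. If a distance $\delta$ is covered without meeting a local maximum, the value reached is at least $g_L(w_k)+\gamma'\delta\ge z_k-\varepsilon$. Otherwise, we meet a local maximum $y\in w_k+E$. All points of $y+E$ are within $3\delta$ of $\widehat w_k$, so (2) gives:
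$$g(y)=g_U(y)\ge f^o(\widehat w_k)-3L\delta+\gamma'\delta\ge z_k-\varepsilon$$
Moving downhill gives, in the same way, a point of $w_k+E$ where $g\le z_k+\varepsilon$. By continuity, Lemma 1 ii) applies, and $\overline f^*(w)\ge g_U(w)$. Letting $\gamma'\to\gamma$ gives $\overline f^*=f_U$. The lower bound is symmetric.

For $f^o(x)=x$ and $1<\gamma<3$, Theorem 3 with $m=1$ and $b=1/2$ gives $r^*=0<r^{ex}$. Hence the constant is sharp. ■

## 4. EXAMPLE

We apply the results to linear functions $f^o$, whose linearity is not known to the estimator.

*One regressor*

Let $f^o(x)=x$. Then $r^{ex}=(\gamma-1)\delta$ for all $\gamma>1$, while:
$$r^*=\begin{cases}0,&1<\gamma<3\\(\gamma-1)\delta,&\gamma>3\end{cases}$$

Now let $1<\gamma<3$, and take data which are $\rho$-dense on a sufficiently large interval around the origin, with $\rho\le\delta$. By Theorem 3, every feasible function is within $32\gamma\rho/(3-\gamma)$ of $f^o$ on $[-\delta,\delta]$.

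Add the spurious measurement $(w,z)=(0,\gamma\delta+\varepsilon)$. It requires $f(y)\ge\gamma\delta$ at some $y\in[-\delta,\delta]$, so $FSS$ becomes empty if $\rho$ is small. However, the original data satisfy $|z_k-w_k|\le\delta+\varepsilon$. Thus all pairs in the enlarged set satisfy:
$$|z_j-z_k|<2\varepsilon+2\gamma\delta+\gamma|w_j-w_k|$$
This is the condition given as sufficient for $FSS\ne\emptyset$ in Theorem 2 ii) of (Milanese and Novara 2002). It is therefore not sufficient when the regressors are noisy.

*Choice of the weights*

Let all $n$ regressors be noisy and have nonzero coefficients. The volume-optimal weights of Lemma 1 in (Milanese and Novara 2002), computed from the true partial derivatives, make all $|a_i|$ equal. By our Lemma 2, the threshold for the ratio $\gamma/\|a\|$ is then at least $1+2/n$.

For $n\ge2$ and arbitrary weights, $a_1^2+a_2^2\le2\|a\|^2/n$. Hence the threshold for this ratio never exceeds $\sqrt{1+6/n}<1+3/n$. No choice of weights can therefore enlarge the tolerated relative overestimate of the gradient by more than a factor $3/2$. Some values are given in Table 1.

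| $n$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $r^*=0$ below | 3 | 2 | 1.666 | 1.5 | 1.2 |
| $r^*>0$ above | 3 | 2 | 1.733 | 1.582 | 1.265 |

Table 1. Values of $\gamma/\|a\|$ for $n$ noisy regressors with equal $|a_i|$.

## 5. CONCLUSIONS

With exact regressors and tight noise bounds, Set Membership bounds converge for any valid gradient bound. With noisy regressors, a cautious choice of $\gamma$ can prevent convergence altogether. For small noise and nonzero partial derivatives along the noisy regressors, the whole limiting width of the bounds (1) can be removed when $\gamma<\Gamma^-$. When $\gamma>3\|a\|$, asymptotically at most a fraction $\|a\|^2/\gamma^2$ of it can be removed.

The exact threshold outside the cases of Lemma 2 ii), and the behaviour at the threshold itself, are not determined here. We also do not address the efficient computation of the optimal bounds. Finally, the lower bounds concern Definition 1, where the errors of different samples are unrelated. If the repetition of an error in successive regressors of a time series is exploited, the feasible set becomes smaller. Theorem 3 still applies to that set, but the lower bounds need not.
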